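# Learning Three-Connected Ising Models Under Unknown Noise with Instrumental Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models are usually fitted to data that were recorded with errors. We study Ising models in which every spin is flipped with its own unknown probability before it is observed. Published algorithms either need the flip rates or need the graph to be a tree, and small examples show that the general problem is not identifiable. We show that connectivity decides the matter for large graphs of bounded degree. On three-connected graphs, the graph, the weights and the flip rates can be learned from $O(\log n)$ samples in time $O(n^2\log n)$, at any temperature and with any number of short cycles. On two-connected graphs, learning is impossible even with infinitely many samples. The estimator uses other coordinates of the same sample as instrumental variables.

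## 1 INTRODUCTION

Finding which variables interact directly is a basic task of unsupervised learning. For Ising models it is well understood when the data are clean: a graph of bounded degree on $n$ vertices can be recovered from $O(\log n)$ samples in nearly quadratic time (Bresler, 2015; Klivans and Meka, 2017). These methods rely on the fact that a variable is independent of the rest given its neighbors. Measurement error destroys this property.

Consider a network of binary sensors. Each sensor sometimes reports the wrong state, and its error rate depends on its age and location. The true states are never seen, so the rates cannot be calibrated. A survey with yes-or-no questions raises the same difficulty. Some questions are misreported more often than others, and each respondent is asked only once.

This is an errors-in-variables problem. Bresler, Mossel and Sly (2008) gave a three-vertex example in which unknown noise makes the graph unidentifiable. Goel, Kane and Klivans (2019) solved the problem for known flip rates, and noted that it was unclear how to estimate even one common rate. Katiyar, Shah and Caramanis (2020) handled unknown rates on trees. This left open which graphs with cycles can be learned.

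Our approach comes from Zuo (2024), who studies contracts under hidden effort. That paper uses one noisy measurement as an instrument for another, and applies the generalized method of moments (GMM) without knowing the noise law. We have only one measurement of each spin. However, the readings of *other* spins have independent errors, so they are valid instruments. The main work is to prove that these instruments are always informative enough.

### 1.1 Contributions

We first give a *rigidity theorem* (Theorem 1). Two Ising models on large three-connected graphs of bounded degree cannot produce the same noisy observations unless they have the same parameters and flip rates. There is no assumption on girth, signs, correlation decay or genericity. The number three is sharp. Two-connected graphs are not identifiable, even with large minimum degree, and even when all vertices share one flip rate (Proposition 1).

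We then give a *learning algorithm* (Theorem 2). Its dependence on $n$ matches that of the noiseless algorithms cited above. Its constants come from a compactness argument, and we give no explicit bound on them.

### 1.2 Related Work

**Learning Ising Models.** Bresler, Mossel and Sly (2008) search over neighborhoods, and tolerate noise that is weak compared with the couplings. Bresler (2015) introduced the greedy method that we adapt in Section 5. Vuffray et al. (2016) and Klivans and Meka (2017) improved the dependence on the degree. Goel, Kane and Klivans (2019) invert known flips coordinate by coordinate. We apply the same inversion with hypothesized rates.

**Graphical Models with Unknown Noise.** The closest work is Katiyar, Shah and Caramanis (2020), who recover a tree up to exchanging leaves with their neighbors. Katiyar, Hoffmann and Caramanis (2019) and Casanellas et al. (2024) treat other tree models. Zahin et al. (2022) recover Gaussian graphs with cycles up to a coarse equivalence. Our result complements the results on trees, and the recovery is exact.

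**Instruments and Tensor Symmetries.** GMM is due to Hansen (1982). Our proof treats a distribution as a tensor, and noise as an invertible map on each factor. Equivalence under such maps, and the Lie algebras of local symmetries, are studied in quantum information (Dür et al., 2000; Lyons et al., 2008). One step uses the simplest case of the uniqueness theorem of Kruskal (1977).

## 2 THE NOISY ISING PROBLEM

Let $G$ be a graph on a set $V$ of $n$ vertices. For $S\subseteq V$, let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. We write $\partial i$ for $\partial\{i\}$, and use $\partial'$ for a second graph $G'$.

**Hidden Spins.** The vector $X\in\{\pm1\}^V$ has law
$$P(x)\propto\exp\Big(\sum_{ij\in G}\theta_{ij}x_ix_j+\sum_ih_ix_i\Big).$$
The matrix $\theta$ is symmetric, is nonzero exactly on the edges, and has rows $\theta_i$.

**Noise.** Spin $i$ is flipped with probability $q_i$. Put $\mu_i=1-2q_i$. For $\rho\in(0,\infty)^V$, let $T_\rho$ be the operator that multiplies each monomial $\chi_A(x)=\prod_{j\in A}x_j$ by $\prod_{j\in A}\rho_j$. The noisy vector has law $T_\mu P$.

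**Interaction.** Each of $m$ independent samples is produced as follows.

1. Nature draws $X\sim P$.
2. The spins are flipped independently, giving $Y$.
3. The learner observes $Y$ only.

The learner knows the bounds in the following assumption.

**Assumption 1.** Degrees are at most $\Delta$. Every edge has $|\theta_{ij}|\ge\alpha>0$. Every vertex has $|h_i|+\sum_j|\theta_{ij}|\le\lambda$ and $\mu_i\ge\mu_0>0$.

We say that a real function $p$ on $\{\pm1\}^V$ *obeys $(\theta,h)$ at $i$* if
$$p(x_i=1,x_{-i})=e^{2h_i+2\langle\theta_i,x\rangle}\,p(x_i=-1,x_{-i})\quad\text{for all }x_{-i}.\tag{1}$$
If this holds at every vertex of $S$, then
$$p(x)=\exp(\text{energy terms involving }S)\cdot(\text{a function of }x_{V\setminus S}).\tag{2}$$
In particular, the support of $p$ is closed under flipping coordinates in $S$.

## 3 RIGIDITY OF THREE-CONNECTED MODELS

Call a graph *locally three-connected on $W$* if every nonempty $S\subseteq W$ with $|S|\le(2\Delta)^6$ has $|\partial S|\ge3$.

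**Assumption 2.** $G$ is locally three-connected on $V$.

**Remark 1.** Every three-connected graph with $n\ge(2\Delta)^6+3$ satisfies this assumption. Examples include large square and triangular tori, planar triangulations of bounded degree, and almost all regular graphs of fixed degree at least three. Cliques and vertices with identical neighborhoods are allowed.

We state rigidity in a local form, which the algorithm needs.

**Theorem 1.** *Let $(\theta,h)$ and $(\theta',h')$ have graphs $G$ and $G'$ of maximum degree at most $\Delta$. Let $W$ contain every vertex within distance $8$ of $v$ in $G\cup G'$, and let both graphs be locally three-connected on $W$. Suppose that a nonzero real function $p$ obeys $(\theta,h)$, and that $T_\rho p$ obeys $(\theta',h')$, at every vertex of $W$. Then*
$$\rho_v=1,\qquad \theta'_v=\theta_v,\qquad h'_v=h_v.$$

*Proof Sketch.* Let $B=\{j:\rho_j\neq1\}$. Equation (1) says that changing one spin acts on the others by a product of $2\times2$ matrices. At a vertex of $B$, the matrices of the two models do not commute. Yet two nonadjacent spins can be changed in either order, so the commutator is a symmetry of a slice of $p$. Two instruments at one vertex generate more symmetry than the slice can have.

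Together with connectivity, this shows that no edge near $v$ leaves $B$. If $v\in B$, a whole ball around $v$ therefore lies in $B$. An argument about shortest paths then produces a small set that is disconnected from the rest of one of the graphs. The full proof is in Appendix B. ∎

**Corollary 1.** *Two models that satisfy Assumptions 1 and 2 and give the same law of $Y$ have the same graph, parameters and flip rates.*

*Proof.* If $T_\mu P=T_{\mu'}P'$, then $P'=T_{\mu/\mu'}P$. Apply Theorem 1 with $W=V$. ∎

**Lower Bound.** The connectivity cannot be lowered.

**Proposition 1.** *There are pairs of noisy Ising models with the same law of $Y$ and with different two-connected graphs. They exist for arbitrarily large $n$, with $\Delta,\alpha,\lambda,\mu_0$ independent of $n$. One may require either of the following:*

*(a) both graphs have minimum degree at least $d$, for any given $d\geq 2$;*

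*(b) within each model, all vertices have the same flip rate.*

The proof is in Appendix C.

**Remark 2.** The construction for (a) also shows that the flip rates are not identifiable on complete graphs of odd order. So Corollary 1 needs some requirement that the graph be large compared with its degree.

## 4 ESTIMATING THE MODEL: OTHER COORDINATES AS INSTRUMENTS

Given hypothesized values $\nu$ for $\mu$, define a linear functional by
$$\mathbb E_\nu[\chi_A]=\mathbb E[\chi_A(Y)]\Big/\prod_{j\in A}\nu_j.$$
It can be estimated from data. It equals summation against $T_{\mu/\nu}P$, which may take negative values. Given hypothesized parameters $(\theta',h')$, the regression residual at $i$ is
$$\psi_i(x)=x_i-\tanh(h'_i+\langle\theta'_i,x\rangle).$$
At the true values we have the moment conditions
$$\mathbb E_\nu[\psi_i\chi_A]=0\qquad\text{for all }A\subseteq V\setminus\{i\}.\tag{3}$$
In general, (3) holds if and only if $T_{\mu/\nu}P$ obeys $(\theta',h')$ at $i$. The coordinates of $A$ outside $\partial'i$ are the instruments. Their noise only rescales the equation.

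Suppose for now that we know a graph $\widehat G\supseteq G$ of maximum degree at most a constant $\widehat\Delta$. Let $U_r(v)$ be the ball of radius $r$ around $v$ in $\widehat G$. A *hypothesis at $v$* consists of:

- a subgraph $G'\subseteq\widehat G$ of maximum degree at most $\Delta$, whose edges all meet $U_8(v)$, and which is locally three-connected on $U_8(v)$;
- couplings on $G'$ with $\alpha\le|\theta'_{ij}|\le\lambda$, and fields $|h'_i|\le\lambda$ on $U_8(v)$;
- values $\nu_j\in[\mu_0,1]$ on $U_{10}(v)$.

Its GMM objective is
$$Q=\max_{i\in U_8(v)}\ \max_{A\subseteq U_2(i)\setminus\{i\}}\big|\mathbb E_\nu[\psi_i\chi_A]\big|.$$
The restriction of the true model is a hypothesis with $Q=0$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $\gamma>0$, depending only on $\varepsilon,\widehat\Delta,\Delta,\alpha,\lambda,\mu_0$, with the following property. Every hypothesis at $v$ with $Q\le\gamma$ has $\partial'v=\partial v$, and its values $\theta'_{vj},h'_v,\nu_v$ are within $\varepsilon$ of the truth.*

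*Proof.* Otherwise take a sequence of counterexamples with $Q\to0$. The sets $U=U_{10}(v)$ have bounded size. After relabeling and passing to a subsequence, we may assume that $U$, $v$ and the three graphs restricted to $U$ are fixed. We may also assume that the parameters on $U$ and the law of $X_U$ converge. No edge disappears in the limit, because couplings have magnitude at least $\alpha$.

Let $p$ be the limiting law, and let $\rho=\mu/\nu$ in the limit. Then $p$ obeys the limiting $(\theta,h)$ on $U_9(v)$, and $Q=0$.

Fix $i\in U_8(v)$ and $A_1\subseteq\partial'i$. Put $S=\{i\}\cup\partial'i$ and $\phi=T_\rho(\psi_i\chi_{A_1})$, a function of $x_S$. By (2), $r=\mathbb E_p[\phi\mid X_{U\setminus S}]$ depends only on $X_{\partial S}$. Since $Q=0$, we have $\mathbb E_p[r\chi_{A_2}]=0$ for all $A_2\subseteq\partial S$. Hence $\mathbb E_p[r^2]=0$, and so $\mathbb E_p[\phi\chi_{A_2}]=0$ for all $A_2\subseteq U\setminus S$.

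Thus (3) holds on $U$, and $T_\rho p$ obeys $(\theta',h')$ on $U_8(v)$. By Theorem 1, the limiting parameters at $v$ are the true ones. But each counterexample has an error of at least $\min(\varepsilon,\alpha)$. ∎

## 5 NEARLY QUADRATIC TIME WITH GREEDY SCREENING

It remains to find $\widehat G$. The greedy method of Bresler (2015) conditions on a bounded number of spins, so we can afford to try all flip rates for those spins on a grid.

For $S\not\ni i,k$ and guesses $\nu_S$, define a score $\widehat J_i(k\mid S,\nu_S)$ as follows. Take the empirical law of $(Y_S,Y_i,Y_k)$ and apply $T_{1/\nu}$ to the coordinates in $S$. Then compute the mean absolute conditional covariance of coordinates $i$ and $k$ given those in $S$. If some pattern on $S$ has nonpositive mass, set the score to zero.

> **Algorithm 1: Screen, then Use Other Coordinates as Instruments**
>
> 1. For each $i$, start from $S=\emptyset$ and repeat the following to depth $\ell$, or until no vertex remains. Add to $S$ a vertex $k\notin S\cup\{i\}$ of largest score, and branch over a grid of guesses $\nu_k\in[\mu_0,1]$.
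> 2. Let $C_i$ be the set of vertices added on any branch. Put $ij\in\widehat G$ if $j\in C_i$ and $i\in C_j$.
> 3. For each $v$, minimize the empirical version of $Q$ over a finite grid of hypotheses at $v$. Output the neighbors, couplings, field and flip rate that the minimizer assigns to $v$.

**Theorem 2.** *Fix $\Delta,\alpha,\lambda,\mu_0$ and $\varepsilon>0$. There are a constant $C$, a depth $\ell$ and grids, depending only on these quantities, such that the following holds under Assumptions 1 and 2. Given $m\ge C\log(n/\delta)$ samples, with probability at least $1-\delta$, Algorithm 1 recovers $G$ exactly and estimates every $\theta_{ij}$, $h_i$ and $q_i$ within $\varepsilon$. It runs in time $O(n^2m)$.*

The proof is in Appendix D.

**Remark 3.** The logarithmic sample size is necessary, by the counting argument of Bresler, Mossel and Sly (2008). There are $2^{\Omega(n\log n)}$ labeled three-connected cubic graphs for even $n$, and a sample contains $n$ bits.

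## 6 CONCLUSION

We showed that large three-connected Ising models of bounded degree can be learned under unknown, unequal flip rates, and that two-connected models cannot. Connectivity plays the part that agent diversity plays in Zuo (2024): it guarantees that the available instruments determine the parameters.

Three questions remain. The first is to bound the constant $C$ explicitly. The second is to treat asymmetric flips, for which Lemma 1(ii) below can fail. The third is whether Corollary 1 holds when only one of the two models satisfies Assumption 2.

# Supplementary Materials

## A ALGEBRAIC TOOLS

We view functions on $\{\pm1\}^V$ as tensors in $(\mathbb R^2)^{\otimes V}$. Let $Z=\mathrm{diag}(1,-1)$, and let $e_{12},e_{21}$ be the off-diagonal matrix units. On one coordinate,
$$T_\rho=\tfrac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix}.$$
An invertible $2\times2$ matrix is *monomial* if it is diagonal or antidiagonal. A *one-body operator* is a sum $L=\sum_kL_k$, where $L_k\in\mathfrak{sl}_2(\mathbb R)$ acts on coordinate $k$. Brackets of such operators are computed coordinate by coordinate.

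We use three standard facts (see Jacobson, 1962).

- A proper subalgebra of $\mathfrak{sl}_2(\mathbb R)$ is solvable, so its elements have a common complex eigenvector.
- Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is conjugation by an element of $GL_2(\mathbb R)$.
- (Levi.) A finite-dimensional real Lie algebra is the semidirect sum of a solvable ideal and a direct sum of simple subalgebras. Consequently, a surjection onto $\mathfrak{sl}_2(\mathbb R)$ is an isomorphism on one simple summand, and vanishes on the other summands and on the solvable ideal.

**Lemma 1.** *Let $\rho\ne1$ be positive and let $\vartheta\ne0$. Put*
$$D=T_\rho^{-1}e^{\vartheta Z}T_\rho,\qquad c(t)=D^{-1}e^{-tZ}De^{tZ},\qquad \Pi=D^{-1}\mathrm{span}\{e_{12},e_{21}\}.$$

*(i) $D$ is not monomial.*

*(ii) For $t\neq0$, $c(t)$ is not diagonal and has eigenvalues $e^{\pm s}$ with $s>0$. Its real logarithm is a nonzero multiple of its traceless part.*

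*(iii) Every $c(t)-I$ lies in $\Pi$. For distinct nonzero $t,t'$, the matrices $c(t)-I$ and $c(t')-I$ span $\Pi$ and do not commute.*

*(iv) The kernels of the rank-one elements of $\Pi$ are exactly the two coordinate axes. Any common eigenvector of $\Pi$ lies on a coordinate axis.*

*Proof.* Direct multiplication shows that $D$ has determinant $1$, trace $2\cosh\vartheta$, and off-diagonal entries $D_{12}=-\beta$ and $D_{21}=\beta$, where $\beta=\frac12(\rho-\rho^{-1})\sinh\vartheta\ne0$. This gives (i).

We have $\det c(t)=1$ and $\operatorname{tr}c(t)=2+4\beta^2\sinh^2t>2$. If $c(t)$ were diagonal, so would be $D^{-1}e^{-tZ}D$, and $D$ would be monomial. This gives (ii).

For (iii), use
$$c(t)-I=\beta(e^{2t}-1)\,D^{-1}(e^{-2t}e_{12}+e_{21}).$$
Since $I\notin\Pi$, the matrices $I,c(t),c(t')$ are linearly independent. The commutant of a nonscalar $2\times2$ matrix has dimension two, so $c(t)$ and $c(t')$ do not commute.

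For (iv), the rank-one elements of $\Pi$ are the nonzero multiples of $D^{-1}e_{12}$ and $D^{-1}e_{21}$. An eigenvector of a rank-one matrix lies in its kernel or its image, and these two matrices have different images. ∎

**Lemma 2.** *Let $F\ne\emptyset$ and $\sum_{k\in F}N_kw=0$. Suppose that every $N_k$ is $\pm Z$, or that every $N_k$ is a nonzero multiple of $e_{12}$ or $e_{21}$. Then there is $\sigma\in\{\pm1\}^F$ such that $w(x)=0$ whenever $x_F=\sigma$. If $|F|\ge3$, then $w(x)=0$ also whenever $x_F$ differs from $\sigma$ in one place.*

*Proof.* In the first case, let $\sigma$ be the pattern with eigenvalue $|F|$. One flip gives eigenvalue $|F|-2$.

In the second case, choose $\sigma$ so that $N_k$ maps the basis vector $\sigma_k$ to $\eta_k\ne0$ times the basis vector $-\sigma_k$. Fix the coordinates outside $F$. Let $w_0$ be the value at $\sigma$, and $w_k$ the value at $\sigma$ with $k$ flipped. Evaluating the equation at patterns with one and two flips gives $\eta_kw_0=0$ and $w_j/\eta_j+w_k/\eta_k=0$ for $j\ne k$. With three or more indices, the latter equations force every $w_k=0$. ∎

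## B PROOF OF THEOREM 1

Let $H=G\cup G'$ and $B=\{j:\rho_j\ne1\}$. The *level* of a vertex is its distance from $v$ in $H$. Two vertices are *apart* if they are distinct and not adjacent in $H$.

The hypotheses are unchanged if we exchange the two models and replace $(p,\rho)$ by $(T_\rho p,1/\rho)$. So each lemma below has a *mirror version* with $G$ and $G'$ exchanged.

### B.1 Slices and Commutators

An *ordinary slice* at $l$ fixes $x_l$. A *primed slice* at $i$ applies $T_{\rho_i}$ to coordinate $i$ and then fixes it. Define the product operators
$$E_l=\bigotimes_ke^{2\theta_{lk}Z},\qquad D_i=\bigotimes_kT_{\rho_k}^{-1}e^{2\theta'_{ik}Z}T_{\rho_k}.$$
They always act on the coordinates that have not been sliced. For $l,i\in W$, equation (1) says the following, up to positive scalars. The operator $E_l$ maps the ordinary slice of $p$ with $x_l=-1$ to the one with $x_l=1$. The operator $D_i$ does the same for the primed slices at $i$.

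Call $l\ne i$ an *instrument for $i$* if
$$(l\notin\partial i\ \text{ or }\ i\notin B)\quad\text{and}\quad(l\notin\partial'i\ \text{ or }\ l\notin B).$$
Every vertex apart from $i$ is an instrument for $i$. The definition ensures that the factor of $E_l$ at $i$ only rescales primed slices, and that the factor of $D_i$ at $l$ only rescales ordinary slices. Both relations therefore survive when we slice at both vertices.

Take instruments $l_1,\dots,l_r\in W$ for $i\in W$. Let $w$ be the slice of $p$ that is primed at $i$ and ordinary at the instruments, with all values $-1$. Every other such slice is an invertible image of $w$, so $w\ne0$.

For $z\in\{0,1\}^r$, put $E(z)=\prod_aE_{l_a}^{z_a}$. Changing the spins in the two possible orders gives
$$C(z)w=\kappa_zw,\qquad C(z)=D_i^{-1}E(z)^{-1}D_iE(z),\qquad\kappa_z>0.\tag{4}$$
If $r=1$ and $l_1$ is apart from $i$, the scalars in the two orders agree, so $\kappa_z=1$.

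Each factor $C_k(z)$ is the identity or a matrix as in Lemma 1(ii). The one-body operator $L(z)=\sum_k\log C_k(z)$ is therefore diagonalizable with real eigenvalues, and $C(z)=e^{L(z)}$. Hence $w$ is an eigenvector of $L(z)$.

### B.2 Two Instruments Determine a Flip Rate

**Lemma 3.** *Let $i$ have level at most $6$, and let $j\in\partial'i\cap B$.*

*(a) If $l\in\partial j$ is apart from $i$, then $|\partial'i\cap\partial l|\ge2$.*

*(b) At most one vertex of $\partial j$ is an instrument for $i$.*

*Proof.* (a) Otherwise (4) reads $C_jw=w$. By Lemma 1(ii), $C_j$ has no eigenvalue $1$.

(b) Suppose that $l_1,l_2\in\partial j$ are distinct instruments. Let $\mathfrak g$ be the Lie algebra generated by the operators $L(z)$, and let $\pi_k$ be its projection to coordinate $k$. Since $w$ is a common eigenvector, $[\mathfrak g,\mathfrak g]$ annihilates $w$.

Call $k$ *active* if $k\in B\cap\partial'i\cap\partial l_1\cap\partial l_2$. The vertex $j$ is active. At an inactive coordinate, $C_k(z)$ takes at most one value other than $I$, so $\pi_k\mathfrak g$ is abelian. At an active coordinate, $C_k(z)=c(2\theta_{l_1k}z_1+2\theta_{l_2k}z_2)$ in the notation of Lemma 1. The argument takes at least two distinct nonzero values. So the matrices $C_k(z)-I$ span the corresponding plane $\Pi_k$.

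We claim that an operator as in Lemma 2, with $F\subseteq\partial'i$, annihilates $w$.

*Case 1: no $\pi_k$ is onto $\mathfrak{sl}_2(\mathbb R)$.* At each active coordinate, the matrices $C_k(z)$ have a common eigenvector. By Lemma 1(iv), they are all upper triangular or all lower triangular. Choose $z,z'$ such that $C_j(z)$ and $C_j(z')$ do not commute. Then $[L(z),L(z')]$ is nonzero at $j$ and strictly triangular at every coordinate, as required.

*Case 2: some $\pi_{k_0}$ is onto.* Let $\mathfrak s$ be the simple summand in a Levi decomposition on which $\pi_{k_0}$ is an isomorphism. Let $F=\{k:\pi_k\mathfrak s\ne0\}$. For $k\in F$, the map $\pi_k$ is onto and has the same kernel as $\pi_{k_0}$. So $k$ is active, and $\pi_k(L)=g_k\pi_{k_0}(L)g_k^{-1}$ for some $g_k\in GL_2(\mathbb R)$ and all $L\in\mathfrak g$.

Exponentiating gives $C_k(z)=g_kC_{k_0}(z)g_k^{-1}$, and hence $\Pi_k=g_k\Pi_{k_0}g_k^{-1}$. By Lemma 1(iv), $g_k$ is monomial. The element of $\mathfrak s$ that equals $Z$ at $k_0$ therefore equals $\pm Z$ throughout $F$. It annihilates $w$ because $\mathfrak s=[\mathfrak s,\mathfrak s]$. This proves the claim.

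Let $u$ be the ordinary slice of $p$ at $i,l_1,l_2$ with values $-1$. By (1) at $i$,
$$w(x)=u(x)\big(a+be^{2\langle\theta_i,x\rangle}\big),$$
where $a>0$, and $b=0$ exactly when $i\notin B$. Take $\sigma$ from Lemma 2. By (2), there is $x$ with $x_F=\sigma$ and $u(x)\ne0$. Since $w(x)=0$, we have $b\ne0$. Hence $i\in B$, and so neither instrument lies in $\partial i$.

If some $k\in\partial i$ lies outside $F$, flip it. Otherwise $|F|\ge|\partial i|\ge3$, and we flip any $k\in\partial i$. In both cases Lemma 2 says that $w$ remains zero. But $u$ remains nonzero and $\langle\theta_i,x\rangle$ changes, a contradiction. ∎

### B.3 A Correct Rate Spreads to the Neighbors

**Lemma 4.** *If $i\notin B$ has level at most $6$, then $i$ has no $H$-neighbor in $B$.*

*Proof.* By symmetry it suffices to show that $F_0=\partial'i\cap B$ is empty. Suppose not. Primed and ordinary slices at $i$ coincide, and every vertex outside $F_0\cup\{i\}$ is an instrument for $i$. Local three-connectivity lets us choose
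$$l_1\in\partial F_0\setminus\{i\},\quad F_1=F_0\cap\partial l_1,\qquad l_2\in\partial F_1\setminus\{i,l_1\},\quad F_2=F_1\cap\partial l_2.$$
The sets $F_1$ and $F_2$ are nonempty. Lemma 3(b), applied to a vertex of $F_2$, shows that $l_2$ is not an instrument. So $l_2\in F_0$. Write $u_r$ for the slice of $p$ at $i,l_1,\dots,l_r$ with values $-1$.

*Step 1: $\partial F_2\subseteq\{i,l_1,l_2\}$.* By (4) and Lemma 1(ii), $u_1$ is an eigenvector of a one-body operator $L$ that is nondiagonal on $F_1$ and zero elsewhere. Since $l_2\notin F_1$, both $u_2$ and $E_{l_2}u_2$ are eigenvectors with that same eigenvalue. So $M=E_{l_2}^{-1}LE_{l_2}-L$ annihilates $u_2$. Its components have the form $M_k=a_ke_{12}+b_ke_{21}$, and are nonzero exactly on $F_2$.

Suppose that $l_3\in\partial F_2\setminus\{i,l_1,l_2\}$. Then both $M$ and $\widetilde M=E_{l_3}^{-1}ME_{l_3}$ annihilate $u_3$. So does
$$[M,\widetilde M]=\sum_k2a_kb_k\sinh(4\theta_{l_3k})\,Z_k.$$
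The support of $u_3$ is nonempty and closed under flips in $F_2$, so every coefficient in this sum vanishes. Thus $a_kb_k=0$ on $F_2\cap\partial l_3$. It follows that $\widetilde M-M$ is nonzero and strictly triangular at every coordinate. By Lemma 2, $u_3$ vanishes on some pattern of $F_2\cap\partial l_3$. This contradicts the closure of its support.

*Step 2: a cut vertex.* By Step 1 and (2),
$$u_1=e_+\otimes f_+\otimes g_++e_-\otimes f_-\otimes g_-.$$
Here $e_\pm$ are the basis vectors at $l_2$, the $f_\pm$ are positive functions of $x_{F_2}$, and the $g_\pm$ are functions of the remaining coordinates.

The functions $f_\pm$ are linearly independent, because $l_2$ is adjacent to $F_2$. The set $F_2\cup\{l_2\}$ has an outside neighbor $k\notin\{i,l_1\}$, and by Step 1 this neighbor is adjacent to $l_2$. By (1) at $l_2$, $g_+$ equals $g_-$ times an exponential that changes when $x_k$ is flipped. The support of $g_-$ is nonempty and closed under that flip. So the $g_\pm$ are linearly independent too.

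Consequently, contracting $u_1$ at $l_2$ with a nonzero linear functional gives a rank-one matrix exactly when the functional is a multiple of a coordinate functional. An invertible product operator that fixes $u_1$ up to a scalar must therefore be monomial at $l_2$.

The two relations at $i$ show that $E_i^{-1}D_i$ fixes the slice $x_i=-1$ up to a scalar. Its factor at $l_1$ is diagonal, so it also fixes $u_1$ up to a scalar. But its factor at $l_2\in F_0$ is not monomial, by Lemma 1(i). This is a contradiction. ∎

### B.4 The Rates Cannot All Be Wrong

Suppose that $v\in B$. By Lemma 4, every vertex of level at most $6$ lies in $B$. Lemma 3 and its mirror version give two rules at every vertex $j$ of level at most $5$.

- **(R1)** A neighbor of $j$ in one graph is apart from at most one neighbor of $j$ in the other graph.
- **(R2)** If $i\in\partial'j$ and $l\in\partial j$ are apart, then $|\partial'i\cap\partial l|\ge2$.

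Call a neighbor *upper*, *lateral* or *lower* according to whether its level is larger, equal or smaller. Upper and lower neighbors of a vertex are apart, so (R1) implies a third rule.

- **(R3)** If $j$ has two upper neighbors in one graph, it has no lower neighbor in the other graph. The same holds with upper and lower exchanged.

A *turn* is a path $i,j,l$ through increasing levels, ending at level at most $5$, with $ij\in G'$ and $jl\in G$. Statements about turns also hold with the graphs exchanged. Recall that every vertex in $W$ has degree at least three in both graphs.

*Step 1: if a turn $i,j,l$ starts at level at least $1$, then $i$ has no lower $G$-neighbor, and $j$ has a lower $G$-neighbor.*

By (R2), $i$ has two upper $G'$-neighbors. By (R3), it has no lower $G$-neighbor. It must then have a lower $G'$-neighbor, so by (R3) it has at most one upper $G$-neighbor. Hence $i$ has at least two lateral $G$-neighbors.

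By (R1) at $i$, all but at most one of these are adjacent to $j$ in $H$. By (R3) at $j$, the vertex $i$ is the only lower $G'$-neighbor of $j$. So all but at most one of the lateral $G$-neighbors of $i$ are lower $G$-neighbors of $j$.

*Step 2: if a turn $i,j,l$ starts at level at least $2$, then $l$ has no upper neighbor.*

If $i$ had an upper $G$-neighbor, it would be the middle vertex of a turn starting at level at least $1$. Step 1 would then give it a lower $G$-neighbor, which it does not have. So $i$ has at least three lateral $G$-neighbors. By the last sentence of Step 1, $j$ has two lower $G$-neighbors. By (R3), $j$ has no upper $G'$-neighbor.

Step 1 used the level of $i$ only to ensure that $i$ has a lower neighbor. If $l$ had an upper neighbor, we could apply that argument to $l,j,i$, with the graphs exchanged and the order of levels reversed. It would give $j$ an upper $G'$-neighbor, a contradiction.

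*Step 3: a small disconnected set.*

Call a vertex *long* if it lies on a path through increasing levels from $v$ to level $6$. Such a path exists, because the ball of radius $5$ has at most $(2\Delta)^6$ vertices and so has an outside neighbor.

Let $y$ be long, of level $3$ or $4$, and suppose that the edge from $y$ to a long upper neighbor belongs to $G$. By Step 2, $y$ has no lower $G'$-neighbor. So it has a lower $G$-neighbor. An upper $G'$-neighbor would now give it a lower $G'$-neighbor, by the mirror version of Step 1. Thus all $G'$-neighbors of $y$ are lateral.

Say that such a vertex has *type $G$*, and define type $G'$ symmetrically. Every long vertex of level $3$ or $4$ has exactly one type, and any nonlateral edge at the vertex determines it.

By symmetry, assume that the set $S$ of long vertices of level $3$ and type $G$ is nonempty. Take $y_3\in S$, on an increasing path $y_3,y_4,y_5,y_6$. Then $y_4$ has type $G$, and $y_3,y_5\in\partial y_4$.

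By (R1), among the three or more $G'$-neighbors of $y_4$, at most one is apart from $y_3$ and at most one is apart from $y_5$. So one of them, say $\bar y_4$, is adjacent in $H$ to both. It is long and has level $4$. Its edge to $y_3$ belongs to $G$, so it has type $G$.

Now let $k\in\partial'y_3$. It has level $3$. By (R1) at $y_3$, it is adjacent in $H$ to $y_4$ or $\bar y_4$, and that edge belongs to $G$. Hence $k\in S$. We have shown that $\partial'S=\emptyset$, although $1\le|S|\le(2\Delta)^3$. This contradicts local three-connectivity of $G'$.

### B.5 Completing the Proof

We conclude that $\rho_v=1$. By Lemma 4, $\rho_j=1$ for every $H$-neighbor $j$ of $v$. The two relations at $v$ now give
$$h_v+\langle\theta_v,x\rangle=h'_v+\langle\theta'_v,x\rangle$$
on the support of $p$. That support is nonempty and closed under flipping any $H$-neighbor of $v$. Hence $\theta_v=\theta'_v$ and $h_v=h'_v$. ∎

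## C PROOF OF PROPOSITION 1

**(a)** Let $N=2k+1$ with $2k\ge d$. Take $a_1>\dots>a_N>0$, put $b_j=a_j^2$, and define
$$f_a(x)=\prod_{j<l}(a_j-a_lx_jx_l).$$
This is an Ising weight on the complete graph, with $\tanh\theta_{jl}=-a_l/a_j$. These couplings also appear in the soliton formula of Hirota (1971). By the Vandermonde identity,
$$f_a(x)=\pm\prod_jx_j^{N-j}\cdot\Phi_a(x),$$
where $\Phi_a$ is the multi-affine determinant whose $j$th row is
$$(1,b_j,\dots,b_j^k,\ x_ja_j,\ x_ja_jb_j,\dots,x_ja_jb_j^{k-1}).$$

For small $s>0$, let $g$ be the affine function that equals $b/(b+s)$ at $b=b_1$ and $b=b_2$. Put $a'_j=\sqrt{(b_j+s)/g(b_j)}$. As $s\to0$ we have $g\to1$, so $a'$ is positive and decreasing for small $s$.

Multiply row $j$ of $\Phi_{a'}$ by $g(b_j)^k$. The polynomials $(b+s)^tg(b)^{k-t}$, for $0\le t\le k$, form a basis of the polynomials of degree at most $k$. The same holds with $k-1$ in place of $k$. Column operations therefore give
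$$\Phi_{a'}(x)\propto\Phi_a(r_1x_1,\dots,r_Nx_N),\qquad r_j=\sqrt{(b_j+s)g(b_j)/b_j}.$$
Thus $f_{a'}\propto T_\rho f_a$, where $\rho_j=r_j$ if $N-j$ is even and $\rho_j=1/r_j$ otherwise.

The polynomial $(b+s)g(b)-b$ is nonzero, has degree at most two, and vanishes at $b_1$ and $b_2$. So $\rho_j=1$ exactly for $j=1,2$. For these two indices, $a'_j=a_j(1+s/b_j)$, which gives $\theta'_{12}\ne\theta_{12}$.

Take a large two-connected $d$-regular graph with unit couplings. Identify two nonadjacent vertices of it with vertices $1$ and $2$ of the clique. Multiply both $f_a$ and $f_{a'}$ by the Ising weight of this graph and by $e^{-\theta_{12}x_1x_2}$. Set $\rho=1$ on the new vertices. The new factors involve only coordinates with $\rho=1$, so the normalized laws satisfy $P'=T_\rho P$.

Both graphs are two-connected with minimum degree at least $d$, and only $P'$ has the edge $12$. For small $s$, take $\mu=\rho/2$ and $\mu'=1/2$. Then $T_\mu P=T_{\mu'}P'$.

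**(b)** We use the classical star–triangle identity. For $A_1,A_2,A_3>0$, the function $\cosh(A_1s_1+A_2s_2+A_3s_3)$ on $\{\pm1\}^3$ is proportional to an Ising weight on a triangle with positive couplings.

Take a cycle $u_1,\dots,u_N$ with couplings $-J$. Join a new vertex $w_r$ to $u_r$ and $u_{r+1}$ with couplings $1$. Observe each spin through the channel with weight $e^{x_jy_j}$, so that all flip rates are equal.

Summing out the hidden spin $w_r$ produces a triangle on $X_{u_r},X_{u_{r+1}},Y_{w_r}$. Choose $J$ to cancel the coupling of its edge $u_ru_{r+1}$. The hidden spins $u_r$ are now decoupled from each other. Summing out $u_r$ produces a triangle on $Y_{u_r},Y_{w_{r-1}},Y_{w_r}$.

So the law of $Y$ is itself an Ising model, observed with flip rate zero. Its graph is two-connected, and its cycle runs through the vertices $w_r$ instead of the vertices $u_r$. ∎

## D PROOF OF THEOREM 2

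For any constants $K$ and $\xi>0$, Hoeffding's inequality and a union bound give the following. If $m\ge C\log(n/\delta)$ with $C=C(K,\xi)$, then with probability at least $1-\delta$, all empirical moments of $Y$ of order at most $K$ are accurate within $\xi$. We work on this event. All requirements on $K$ and $\xi$ below are independent of $n$.

**Screening.** This part follows the argument of Bresler (2015). Fix $i$ and let
$$J(k\mid S)=\mathbb E\,|\mathrm{Cov}(X_i,X_k\mid X_S)|.$$
Suppose that $\partial i\not\subseteq S$, and put $R=\sum_{k\notin S}\theta_{ik}X_k$. Given $X_S$, we have $\mathbb E[X_i\mid X_{-i}]=\tanh(c+R)$ for a constant $c$ with $|c+R|\le\lambda$. Therefore
$$\mathrm{Cov}(X_i,R\mid X_S)\ge\operatorname{sech}^2\!\lambda\cdot\mathrm{Var}(R\mid X_S)\ge\alpha^2\operatorname{sech}^4\!\lambda.$$
For the last inequality, condition further on all spins except one in $\partial i\setminus S$. It follows that some $k\in\partial i\setminus S$ has $J(k\mid S)\ge\tau:=\alpha^2\operatorname{sech}^4\!\lambda/\lambda$.

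Set $\ell=\lfloor4/(\mu_0^4\tau^2)\rfloor+1$. With exact moments and $\nu_S=\mu_S$, the score equals $\mu_i\mu_kJ(k\mid S)$. For $|S|\le\ell$, every pattern of $X_S$ has probability at least $(1+e^{2\lambda})^{-\ell}$. So the score is uniformly Lipschitz in the moments and guesses near their true values.

Take $K\ge\ell+2$. Take $\xi$ and the grid spacing small enough that, on the branch that always guesses the nearest grid point, every score is accurate within $\mu_0^2\tau/4$. As long as $\partial i\not\subseteq S$, the vertex chosen on this branch has $J(k\mid S)\ge\mu_0^2\tau/2$.

By Cauchy–Schwarz, adding $k$ lowers $\mathbb E\,\mathrm{Var}(X_i\mid X_S)\in[0,1]$ by at least $J(k\mid S)^2$. This cannot happen $\ell$ times, so $\partial i\subseteq C_i$. Hence $G\subseteq\widehat G$. The degree of $\widehat G$ is at most the size of the branching tree, which is a constant $\widehat\Delta$.

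**Estimation.** Take $\gamma$ from Proposition 2. The objective $Q$ involves a bounded number of moments of bounded order. It is Lipschitz in these moments and in the parameters of the hypothesis, with a constant independent of $n$.

Choose the grid of hypotheses fine enough to contain one with $Q\le\gamma/3$. Increase $K$ and decrease $\xi$ so that the empirical objective is uniformly within $\gamma/3$ of $Q$. The empirical minimizer then has $Q\le\gamma$, and Proposition 2 applies at every vertex.

**Running Time.** For each $i$, screening evaluates $O(n)$ scores, each in time $O(m)$. For each $v$, estimation examines a bounded number of hypotheses and moments, in time $O(m)$. The total is $O(n^2m)$. ∎
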